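# A Short Convergence Proof for AGD using the Stepwise Loss Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yue et al. (2023) gives an explicit $O(\log T/\sqrt T)$ bound for the AGD optimizer in non-convex stochastic optimization. We give a self-contained proof of about one page. We apply the quadratic upper bound at the current iterate to both the next and the previous iterate. A weighted sum of the two inequalities cancels the old momentum and leaves a scalar recursion for the expected decrease of the loss. The proof has no auxiliary iterates and no boundary estimates, and it never compares gradients at two points. It gives smaller constants and removes the term that the original bound charges for a changing momentum parameter.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable loss that is bounded below and satisfies

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad\text{for all }x,y\in\mathbb R^n. \tag{1}
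$$

Given stochastic gradients $g_t$, an Adam-type optimizer iterates

$$
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad w_{t+1}=w_t-\eta_tm_t, \tag{2}
$$

where $\eta_t$ is a vector of step sizes. AGD [11] computes $\eta_t$ from differences of successive gradient averages.

A convergence proof for (2) meets two obstacles: $m_t$ contains old gradients, and $\eta_t$ is correlated with $g_t$. The proofs in Table 1 handle the first obstacle through an intermediate quantity. They control it by Lipschitz continuity of $\nabla f$ and then relate it to the loss.

**Table 1.** Treatments of momentum in non-convex proofs.

| Proof | Intermediate quantity | $\nabla f(w_t)$ is compared with |
|---|---|---|
| [2, 10, 11, 12] | auxiliary iterate $u_t$ | $\nabla f(u_t)$ |
| [4] | expansion of $m_t$ in past gradients | all earlier gradients |
| [6] | tracking error $m_t-\nabla f(w_t)$ | $\nabla f(w_{t-1})$ |
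| [1, 7, 13] | inner product of gradient and step | $\nabla f(w_{t-1})$ |
| This paper | none | no other gradient |

We work with the loss directly. The old momentum is already recorded in the previous iterate, since $w_{t-1}-w_t=\eta_{t-1}m_{t-1}$. Take $x=w_t$ in (1), and add the case $y=w_{t+1}$ to $\beta_{1,t}$ times the case $y=w_{t-1}$. The vector paired with $-\nabla f(w_t)$ is then

$$
\eta_tm_t-\beta_{1,t}\eta_{t-1}m_{t-1}=(1-\beta_{1,t})\,\eta_{t-1}g_t-(\eta_{t-1}-\eta_t)\,m_t. \tag{3}
$$

This identity, which is immediate from (2), removes both obstacles. In the first term on the right, $g_t$ is multiplied by a step size chosen before $g_t$ was drawn. In the second, the differences $\eta_{t-1}-\eta_t$ telescope.

The paper contributes the following.

- We prove Theorem 1 of [11], with its explicit constants and for all its momentum schedules, from (3) and a one-line induction.
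- The same proof removes the last term of that bound and all dependence on $\beta_2$. In the coefficient of $\log T$, it replaces $(1-\beta_1)^{-10}$ by $(1-\beta_1)^{-2}$.
- We use only the one-sided inequality (1), which is the smoothness hypothesis stated in [11].

### Notation

Products, quotients, roots, maxima and inequalities involving vectors are taken entry by entry. The norm $\|\cdot\|$ is Euclidean, and $[T]=\{1,\dots,T\}$. We write $G$ for the constant $G_\infty$ of [11], and $\Delta=f(w_1)-\inf f$. If a minimizer $w^*$ exists, then $\Delta=f(w_1)-f(w^*)$.

## 2 Related work

Yue et al. [11] follow [2, 10, 12] and study the auxiliary iterate $u_t=w_t+\frac{\beta_{1,t}}{1-\beta_{1,t}}(w_t-w_{t-1})$, a device that is still in use [8]. Their proof has three lemmas, four error terms and a separate estimate for the first step. Two of its steps need more than is written there. It replaces $g_t$ by $\nabla f(w_t)$ inside an expectation in which the preconditioner also depends on $g_t$. Its bound on the term $P_3$ uses a Lipschitz gradient, which (1) does not imply. Our proof needs neither step.

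The simplest earlier arguments we know, and the closest to ours, avoid $u_t$ by following the inner product of the gradient and the step. Alacaoglu et al. [1] telescope this quantity for AMSGrad. That leaves a cross term and an end term to estimate, and their bound has a term proportional to $1/L$ that is absent from [11]. Zou et al. [13] and Li and Orabona [7] unroll a recursion for it. The argument in [7] is short, but it requires step sizes that are independent of the current sample and placed inside the momentum average, which excludes AGD. Défossez et al. [4] expand the momentum over all past gradients. Guo et al. [6] track its error, with $1-\beta_{1,t}$ as small as the step size.

Several of our ingredients come from this literature. Passing from $\eta_t$ to $\eta_{t-1}$ and telescoping the differences appears in [2, 12]. Unrolling a geometric recursion while discarding the older descent terms appears in [7, 13]. In convex analyses of momentum, it is standard to bound $\langle\nabla f(w_t),w_{t-1}-w_t\rangle$ from above by $f(w_{t-1})-f(w_t)$; see [5, 10] and [3, Lemma 5]. We bound it from below using (1), which makes the recursion close on the loss differences themselves. We are not aware of an earlier proof for Adam-type methods that does this.

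## 3 Algorithm

Algorithm 1 restates AGD with the variable momentum parameter used in its analysis.

> **Algorithm 1 (AGD [11]).** Fix $w_1\in\mathbb R^n$, $\delta>0$ and deterministic parameters $\alpha_t,\beta_{1,t},\beta_2$. Set $m_0=\hat m_0=b_0=0$. For $t=1,\dots,T$:
>
> 1. Draw a stochastic gradient $g_t$ at $w_t$.
> 2. Set $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$ and $\hat m_t=m_t/(1-\beta_{1,t}^t)$.
> 3. Set $s_t=\hat m_t-\hat m_{t-1}$ and $b_t=\beta_2b_{t-1}+(1-\beta_2)s_t^2$.
> 4. Set $\hat v_t=\max\big(\sqrt{b_t/(1-\beta_2^t)},\,\delta\big)$.
> 5. Set $w_{t+1}=w_t-\alpha_t\hat m_t/\hat v_t$.

The theorem of [11] assumes that $b_t$ is non-decreasing. To enforce this, its authors propose the AMSGrad step $b_t\leftarrow\max(b_t,b_{t-1})$ of [9] after line 3. Our proof holds with or without that step.

In forming $s_t$ for $t>1$, one may also divide $m_{t-1}$ by $1-\beta_{1,t}^{t-1}$, as the appendix of [11] does. This denominator is at least $1-\beta_{1,t-1}^{t-1}$, so our bound on $s_t$ holds for both conventions.

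## 4 Theoretical analysis

**Theorem 1 (Non-convex convergence).** *Let $T\ge1$ and assume the following.*

1. *The function $f$ is differentiable, is bounded below, and satisfies (1) with $L\ge0$.*
2. *Almost surely, $\|g_t\|_\infty\le G$ and $\|\nabla f(w_t)\|_\infty\le G$ for $t\in[T]$, where $G\ge\delta$.*
3. *For $t\in[T]$, $\mathbf E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(w_t)$.*
4. *The parameters satisfy $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, $\beta_2\in[0,1)$ and $1>\beta_1\ge\beta_{1,1}\ge\beta_{1,2}\ge\dots\ge0$. Almost surely, $b_{t-1}\le b_t$ for $t\in[T]$.*

*Then the iterates of Algorithm 1 satisfy*

$$
\min_{t\in[T]}\mathbf E\|\nabla f(w_t)\|^2\le\frac{K_1+K_2\log T}{\sqrt{T+1}-1}, \tag{4}
$$

*where*

$$
K_1=\frac{G}{\alpha(1-\beta_1)}\left(\Delta+\frac{nG^2\alpha}{(1-\beta_1)^2\delta}+\frac{LnG^2\alpha^2}{(1-\beta_1)\delta^2}\right),\qquad
K_2=\frac{LnG^3\alpha}{(1-\beta_1)^2\delta^2}.
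$$

Appendix A contains the proof. Assumptions 1, 2 and 4 are those of [11], except that no minimizer is required.

In place of assumption 3, [11] asks that the noises $\zeta_t=g_t-\nabla f(w_t)$ be centered and independent. This implies assumption 3, because $g_1,\dots,g_{t-1}$ are functions of $\zeta_1,\dots,\zeta_{t-1}$. The wording in [11], which follows [2], describes independence through pairs $\zeta_i,\zeta_j$. We read it in the usual sense of mutual independence. Appendix C shows that with only pairwise independence, the bound of [11] would be false for AGD with the AMSGrad step.

The original theorem follows by comparing constants. Its denominator is positive only for $T\ge3$, so we state it in that range.

**Corollary 1 (Theorem 1 of [11]).** *Under the assumptions of Theorem 1, for $T\ge3$,*

$$
\min_{t\in[T]}\mathbf E\|\nabla f(w_t)\|^2<\frac{C_3+C_4\log T+C_5\sum_{t=1}^T\hat\alpha_t(\beta_{1,t}-\beta_{1,t+1})}{\sqrt T-\sqrt2}, \tag{5}
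$$

*where $\hat\alpha_t=\alpha_t\sqrt{1-\beta_2^t}/(1-\beta_{1,t}^t)$ and*

$$
C_3=\frac{G}{\alpha(1-\beta_1)^2(1-\beta_2)^2}\left(\Delta+\frac{nG^2\alpha(\delta+8L\alpha)}{(1-\beta_1)^8\delta^2}+\frac{\alpha\beta_1nG^2}{(1-\beta_1)^3\delta}\right),
$$

$$
C_4=\frac{15LnG^3\alpha}{2(1-\beta_2)^2(1-\beta_1)^{10}\delta^2},\qquad
C_5=\frac{nG^3}{\alpha(1-\beta_1)^5(1-\beta_2)^2\delta}.
$$

*The inequality remains true when the $C_5$ term is deleted.*

The comparison is in Appendix B. The last sentence also gives Corollaries 1 and 2 of [11], which treat $\beta_{1,t}=\beta_1/\sqrt t$ and $\beta_{1,t}=\beta_1$.

## 5 Conclusion

The non-convex guarantee for AGD follows from applying one inequality at the two neighbors of each iterate. The preconditioner enters only through three elementary bounds, collected in Lemma 1 below. The argument therefore applies to any method of the form (2) whose step sizes are computed from the gradients seen so far and satisfy those bounds.

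## Appendix

### A Proof of Theorem 1

Algorithm 1 has the form (2) with

$$
\eta_t=\frac{\alpha}{(1-\beta_{1,t}^t)\sqrt t\,\hat v_t}.
$$

Set $w_0=w_1$, and let every entry of $\eta_0$ equal $\alpha/((1-\beta_1)\delta)$. Since $m_0=0$, the update $w_{t+1}=w_t-\eta_tm_t$ also holds for $t=0$.

**Lemma 1.** *For $t\in[T]$, almost surely,*

$$
\|m_t\|_\infty\le G,\qquad
\|w_{t+1}-w_t\|_\infty\le\frac{\alpha G}{\delta\sqrt t},\qquad
\eta_{t-1}\ge\eta_t\ge\frac{\alpha}{2G\sqrt t}.
$$

*Proof.* By induction, $\|m_t\|_\infty\le(1-\prod_{k\le t}\beta_{1,k})G\le(1-\beta_{1,t}^t)G$. Hence $\|\hat m_t\|_\infty\le G$ and $\|s_t\|_\infty\le2G$. Another induction gives $b_t\le4G^2(1-\beta_2^t)$, with or without the AMSGrad step. Thus $\delta\le\hat v_t\le2G$, which proves every claim except $\eta_{t-1}\ge\eta_t$ for $t\ge2$.

The number $(1-\beta_2^t)/t$ is $1-\beta_2$ times the mean of $1,\beta_2,\dots,\beta_2^{t-1}$, so it is non-increasing. Therefore $\sqrt t\,\hat v_t=\max\big(\sqrt{tb_t/(1-\beta_2^t)},\,\delta\sqrt t\big)$ is non-decreasing. So is $1-\beta_{1,t}^t$, and the remaining claim follows. ∎

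The iterates up to $w_{T+1}$ are thus bounded, so all expectations below are finite. Put $q_t=\frac L2\|w_{t+1}-w_t\|^2$. For $t\in[T]$, apply (1) at $x=w_t$ with $y=w_{t+1}$ and with $y=w_{t-1}$:

$$
\begin{aligned}
f(w_t)-f(w_{t+1})&\ge\langle\nabla f(w_t),\eta_tm_t\rangle-q_t,\\
f(w_t)-f(w_{t-1})&\ge-\langle\nabla f(w_t),\eta_{t-1}m_{t-1}\rangle-q_{t-1}.
\end{aligned}
$$

Add $\beta_{1,t}$ times the second line to the first, use (3), and take expectations. With $d_t=\mathbf E[f(w_t)-f(w_{t+1})]$, we get

$$
\begin{aligned}
d_t-\beta_{1,t}d_{t-1}\ \ge\ &(1-\beta_{1,t})\,\mathbf E\langle\nabla f(w_t),\eta_{t-1}g_t\rangle\\
&-\mathbf E\big[\langle\nabla f(w_t),(\eta_{t-1}-\eta_t)m_t\rangle+q_t+q_{t-1}\big].
\end{aligned}
$$

Both $w_t$ and $\eta_{t-1}$ are determined by $g_1,\dots,g_{t-1}$. By assumption 3, we may therefore replace $g_t$ by $\nabla f(w_t)$ in the first expectation. Assumption 2 and Lemma 1 now give

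$$
d_t\ge\beta_{1,t}d_{t-1}+a_t-e_t, \tag{6}
$$

where

$$
a_t=\frac{(1-\beta_1)\alpha}{2G\sqrt t}\,\mathbf E\|\nabla f(w_t)\|^2,\qquad
e_t=\mathbf E\big[G^2\|\eta_{t-1}-\eta_t\|_1+q_t+q_{t-1}\big].
$$

Since $d_0=0$, $a_t\ge0$, $e_t\ge0$ and $0\le\beta_{1,t}\le\beta_1$, induction on (6) yields

$$
d_t\ge a_t-\sum_{k=1}^t\beta_1^{t-k}e_k.
$$

Sum over $t\in[T]$. The $d_t$ telescope to at most $\Delta$, so

$$
\sum_{t=1}^Ta_t\le\Delta+\frac1{1-\beta_1}\sum_{t=1}^Te_t. \tag{7}
$$

By Lemma 1, the terms $\|\eta_{t-1}-\eta_t\|_1$ telescope to at most $\|\eta_0\|_1$, and $q_t\le LnG^2\alpha^2/(2\delta^2t)$ for $t\ge1$. Also $q_0=0$. Hence

$$
\sum_{t=1}^Te_t\le\frac{nG^2\alpha}{(1-\beta_1)\delta}+\frac{LnG^2\alpha^2}{\delta^2}(1+\log T).
$$

Finally, $\sum_{t=1}^Tt^{-1/2}\ge2(\sqrt{T+1}-1)$ gives

$$
\sum_{t=1}^Ta_t\ge\frac{(1-\beta_1)\alpha}{G}\big(\sqrt{T+1}-1\big)\min_{t\in[T]}\mathbf E\|\nabla f(w_t)\|^2.
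$$

Inserting these two bounds into (7) proves (4). ∎

### B Proof of Corollary 1

Both $1-\beta_1$ and $1-\beta_2$ lie in $(0,1]$. Comparing term by term gives $0<K_1\le C_3$ and $0\le K_2\le C_4$. For $T\ge3$ we have $\sqrt{T+1}-1>\sqrt T-\sqrt2>0$. The right side of (4) is therefore strictly less than $(C_3+C_4\log T)/(\sqrt T-\sqrt2)$. The $C_5$ term is non-negative because $\beta_{1,t}$ is non-increasing. ∎

### C Pairwise independence is not enough

This example only supports our reading of the noise assumption. It is not used in the proofs above.

Fix $T\ge3$ and let

$$
h(x)=\frac{x^2}{2}-2\sqrt{x^2+1/T},\qquad f(x,y,z)=h(x)+h(y)+\frac{z^2}2,\qquad w_1=(0,0,1).
$$

Since $h''\le1$ and $h\ge-4$, assumption 1 holds with $L=1$, and $\Delta\le9$. Run AGD with the AMSGrad step, $\beta_1=\beta_2=0$ and $\alpha=\delta=G=24$.

*The noise.* Let $\sigma,\xi_1,\xi_2,\dots$ be independent uniform signs. Let $p_t=(1,0,0)$ for odd $t$ and $p_t=(0,1,0)$ for even $t$. Set $\zeta_1=\xi_1p_1$, and for $2\le t\le T$ set

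$$
x_t=\frac1{\sqrt{t-1}},\qquad
\zeta_t=\xi_tp_t+\big(h'(x_t)-\sqrt t\,x_t\big)\,\sigma\xi_{t-1}p_{t-1}.
$$

These vectors are centered. For $2\le t<k$, the four signs $\xi_t,\sigma\xi_{t-1},\xi_k,\sigma\xi_{k-1}$ are independent. So are $\xi_1,\xi_k,\sigma\xi_{k-1}$ for $k\ge2$. Thus the $\zeta_t$ are pairwise independent. From $1/T\le x_t^2\le1$ we get $-2\le h'(x_t)\le1-\sqrt2$, and hence $\|\zeta_t\|_\infty\le4$.

*The other assumptions.* We have $\|\nabla f(w)-w\|_\infty\le2$ for all $w$, so $g_t=\nabla f(w_t)+\zeta_t$ satisfies $\|g_t-w_t\|_\infty\le6$. Suppose $\|w_k\|_\infty\le6$ for all $k\le t$. Then $\|g_k\|_\infty\le12$ and $\|s_k\|_\infty\le24$ for these $k$. It follows that $\hat v_t=\delta$ and

$$
w_{t+1}=w_t-t^{-1/2}g_t=(1-t^{-1/2})\,w_t+t^{-1/2}(w_t-g_t),
$$

so $\|w_{t+1}\|_\infty\le6$. By induction, assumption 2 holds. Assumption 4 holds by the AMSGrad step.

*Failure of the bound.* On the event $\sigma=1$, induction using the oddness of $h'$ gives $w_{t+1}=-\xi_tp_t/\sqrt t$. On this event, $\|\nabla f(w_t)\|=|h'(x_t)|\ge\sqrt2-1$ for $2\le t\le T$. Also $\|\nabla f(w_1)\|=1$. Therefore

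$$
\min_{t\in[T]}\mathbf E\|\nabla f(w_t)\|^2\ge\frac{(\sqrt2-1)^2}{2}.
$$

The right side of (5) is $O(\log T/\sqrt T)$ with an absolute constant, so (5) fails for large $T$. ∎
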